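# From Maximum Order Statistics to Minimax Regret in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear contextual bandits have regret of order $d\sqrt T$ under Gaussian noise. Under bounded noise that often comes close to its bounds, logarithmic regret was recently shown to be possible, provided the learner is told the bounds exactly. We remove this requirement and determine the dependence on the dimension. We describe the noise by its *scattering dimension* $\alpha$, which equals $1$ for uniform and truncated Gaussian noise. Up to logarithmic factors, the minimax regret is $d^{1+\alpha/2}$ for $\alpha\le1$ and $d^{1/2+1/\alpha}T^{1-1/\alpha}$ for $1\le\alpha<2$. For uniform noise it is $d^{3/2}\log T$ up to a factor $\log^2d$. Our algorithm, Lin-MOS, attains these rates up to logarithmic factors against adaptively chosen action sets, without knowing the bounds. For $iid$ noise, a variant does so without knowing $\alpha$ either.

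## 1 Introduction

The linear contextual bandit is a basic model of sequential decision making. In round $t$ the learner receives a compact action set $\mathcal A_t$ in the unit ball of $\mathbb R^d$, picks $a_t\in\mathcal A_t$, and observes
$$y_t=\langle\theta^*,a_t\rangle+W_t ,$$
where $\theta^*$ is unknown and $\|\theta^*\|\le1$. The regret is
$$R(T)=\sum_{t=1}^Tr_t,\qquad r_t=\max_{a\in\mathcal A_t}\langle\theta^*,a-a_t\rangle .$$

Standard algorithms average the noise. Han, Feng and Wang [10] showed that one can do better when the noise is bounded and its density is bounded below. The largest of $n$ samples is then within about $1/n$ of its largest possible value, and the noise bound cancels when two maxima are compared. They used this to improve the regret of Lipschitz bandits.

We use their idea to answer a question about linear contextual bandits: *what is the optimal regret under such noise, and must the learner know the noise bounds?* The obstacle is that an action may be offered only once. There is then no repeated sample whose maximum can be taken, and the learner cannot tell which observations were extreme. We let the learner toss a coin that imitates the event of an extreme observation, and prove that the rounds selected by this coin define a valid confidence ellipsoid.

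For noise with density bounded below on an interval, our results are as follows.

1. Every learner suffers regret $\Omega(d^{3/2}\log T)$ on some instance with uniform noise, once $T\ge d^2$ (Theorem 1).
2. Without knowing the noise bounds, Lin-MOS has regret $\mathcal O\big(d^{3/2}\log T\cdot\log^2(d\log T)\big)$ with any fixed confidence. It needs only $\widetilde{\mathcal O}(d\log T)$ rounds of communication, and solves one linear program in each (Theorem 2).
3. With known bounds, the expected regret is $\mathcal O(d^{3/2}\log^2(2d)\log T)$ (Theorem 3).
4. For $iid$ noise, regret $\mathcal O(d^{3/2}\log^3T)$ is possible without knowing the bounds or any lower bound on the density (Theorem 4).

## 2 Related Works

Optimistic least squares has regret $\widetilde{\mathcal O}(d\sqrt T)$, which is optimal over sub-Gaussian noise [1, 8]. Variance-dependent refinements such as [18] remain of order $\sqrt T$ when the variance is constant.

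Faster estimation under bounded noise is classical in nonregular regression [14] and in set membership estimation [3]. Nonasymptotic results include [16] for independent designs, [12] for dynamical systems, and the lower bound of [17]. The work [12] also treats an unknown noise bound. It relies on an excitation condition, which a bandit learner cannot enforce.

The closest work is by Xu and Li [15]. They obtain $\mathcal O(\log T)$ regret for linear contextual bandits by set membership estimation, given a tight noise bound. They remark that

> *"assuming knowledge of a tight bound on reward noise is quite restrictive,"*

and leave unknown bounds to later work. To our knowledge that case has remained open, as has the optimal dependence on $d$ when the bounds are known.

Several of our tools are borrowed. The scattering dimension and the use of maxima come from [10]. Optimism and the determinant potential come from [1, 8]. Our design matrix is related to leverage-based weighting [18] and online row sampling [7]. Lemmas 1 and 2 combine double sampling for adaptive sequences [2], the encoding of a predictor by its mistakes [4], and a second-order perceptron potential [6]. The lower bound modifies the van Trees argument [9], and uses action sets at many scales in the spirit of [5]. Theorem 4 uses trimmed residual ranges as in [13]. Adaptation to the edge behavior of the noise was studied for location estimation in [11].

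**Paper Organization.** Section 3 defines the noise model and states the lower bound. Section 4 presents Lin-MOS and the three upper bounds. The Appendix proves the lemmas and the lower bound.

## 3 Understanding Bounded Noise via the Scattering Dimension

The action sets may depend on $\theta^*$ and on the entire past. Let $\mathcal F_t$ be the $\sigma$-algebra of everything up to and including the choice of $a_t$.

In [10], the scattering dimension measures how likely a random function value is to be nearly maximal. We apply the same notion to the noise.

**Definition 1.** Let $\alpha>0$ and $\kappa\in(0,1]$. The noise has an *upper edge* $b$, with scattering dimension $\alpha$ and scattering constant $\kappa$, if almost surely
$$W_t\le b\quad\text{and}\quad\mathbb P(W_t\ge b-s\mid\mathcal F_t)\ge\kappa s^\alpha\qquad\text{for all }t\text{ and all }s\in(0,1].$$
It has a *lower edge* $b'$ if $-W_t$ has upper edge $-b'$, with the same $\alpha$ and $\kappa$.

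**Remark 1.** The noise need not be centered or identically distributed. Its edges must not depend on the action, which excludes Bernoulli rewards. The definition remains true when $\kappa$ is decreased, so a conservative value of $\kappa$ is always admissible.

### 3.1 Important Special Cases

If the noise is $iid$ with density bounded below on its support $[b',b]$, it has both edges with $\alpha=1$. Negated exponential noise has only an upper edge, also with $\alpha=1$. For $\sigma\ge1$, the density
$$f(w)\propto(\sigma^2-w^2)^{\alpha-1},\qquad|w|<\sigma,\tag{1}$$
has both edges, with scattering dimension $\alpha$ and $\kappa$ of order $\sigma^{-\alpha}$. For $\alpha=1$ it is uniform.

### 3.2 The Minimax Rate

Our rates are expressed through the concave function
$$\Psi(n)=\begin{cases}d^{\alpha/2}\,n,&\alpha\le1,\\ \sqrt d\;n^{1/\alpha}\,T^{1-1/\alpha},&\alpha\ge1.\end{cases}$$

**Theorem 1.** *Let $\alpha\in(0,2)$, $d\ge3$, and let the noise be $iid$ with density (1). Put $t_0=\sigma^\alpha d^{1+\alpha/2}$. For every learner, even one that knows the noise law, there are $\theta^*$ and a deterministic sequence of action sets such that, with probability at least $c$,*
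$$R(T)\ge c\sum_{t=1}^T\min\{1,(t_0/t)^{1/\alpha}\}.$$
*Here $c>0$ depends only on $\alpha$.*

For $T\ge t_0$ the sum is at least of order $\Psi(d/\kappa)$. For uniform noise it is of order $\sigma d^{3/2}\log(eT/t_0)$.

The intuition is that after $t$ rounds, about $d$ observations lie within $(d/(\kappa t))^{1/\alpha}$ of an edge. This is the accuracy with which each of the $d$ coordinates of $\theta^*$ can be learned. The proof is in the Appendix.

## 4 The Lin-MOS Algorithm

Linear Optimism with Maximum Order Statistics (Lin-MOS) fits its parameter to the extreme residuals. It builds its design matrix from a small random set of rounds. Its parameters and fitting rule are given in Section 4.1.

---

**Algorithm 1: Lin-MOS**

**Input.** Horizon $T$, confidence level $\delta$, scattering parameters $\alpha,\kappa$.

**Initialization.** Set $V_1=T^{-2}I_{d+1}$ and $\hat\vartheta=0$. Open the first epoch.

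**For** $t=1,\dots,T$:

1. Play $a_t\in\arg\max_{a\in\mathcal A_t}\big\{\langle\hat\vartheta,x(a)\rangle+\beta\|x(a)\|_{V_t^{-1}}\big\}$, where $x(a)=(a,1)$. Put $x_t=x(a_t)$.
2. Set $s_t=\tau^{-1/2}\|x_t\|_{V_t^{-1}}$, $\;z_t=x_t/s_t$, and $p_t=\kappa\min\{s_t,1\}^\alpha\,\mathbf 1\{s_t\ge16/T\}$.
3. After $y_t$ is generated, toss a fresh coin $G_t\sim\mathrm{Bernoulli}(p_t)$. Call round $t$ *recorded* if $G_t=1$. Set $V_t^+=V_t+G_tz_tz_t^\top$.
4. If $t$ is the $m$-th recorded round of the epoch, set $V_{t+1}=V_t^+/4$ and open a new epoch. Otherwise set $V_{t+1}=V_t^+$.
5. If $t$ is recorded, collect $y_1,\dots,y_t$ and refit $\hat\vartheta$.

---

### 4.1 Notations and Conventions

Throughout, $T\ge\max\{d,3\}$, $\delta\in(0,1/2]$, $D=d+1$ and $M=5\log T$. We write $\|x\|_V^2=x^\top Vx$ and $u_+=\max\{u,0\}$. The letter $C$ denotes absolute constants. Of the location of the edges we assume only that they lie in $[-T,T]$, and we put $\Theta=[-T,T]^D$.

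Given $\epsilon\in(0,1/8]$, let $m$ be the smallest positive integer with
$$m\ge144\,D\,\log(em)\,\log_2(64m/\epsilon),\qquad\text{and set}\qquad\tau=\frac{4D}m,\quad\beta=9\sqrt m .\tag{2}$$
Then $\tau\le1$ and $e^{-m/2}\le\epsilon$. Also $m\le Cd\,\ell\log(d\ell)$, where $\ell=\log(D/\epsilon)$. Algorithm 1 uses $\epsilon=\delta/(8M)$.

We call Steps 2–4 the *design process*. Note that $\|z_t\|^2_{V_t^{-1}}=\tau$ in every round. For a recorded round $t$, let $I_t$ be the set of recorded rounds of its epoch up to and including $t$.

**Definition 2.** A vector $\Delta\in\mathbb R^D$ is *light at* a recorded round $t$ if
$$\sum_{i\in I_t}\langle z_i,\Delta\rangle_+^2\le9m+\tfrac14\|\Delta\|^2_{V_t^+}.$$
It is *light up to* $t$ if it is light at every recorded round $i\le t$.

The fit in Step 5 is one of the following.

- **Two edges.** Let $\hat\vartheta$ minimize $\max_{i\le t}|y_i-\langle\vartheta,x_i\rangle|$ over $\vartheta\in\Theta$. This is a linear program.
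- **Upper edge only.** Let $F_t=\{\vartheta\in\Theta:\langle\vartheta,x_i\rangle\ge y_i\text{ for all }i\le t\}$. Choose $\hat\vartheta\in F_t$ such that $\hat\vartheta-\vartheta$ is light up to $t$ for every $\vartheta\in F_t$. If there is no such point, set $\hat\vartheta=0$.

### 4.2 Analysis of Lin-MOS

**Theorem 2.** *Suppose the noise has both edges, or only an upper edge, and use the corresponding fit. Let $\ell=\log\big(40D(\log T)/\delta\big)$ and $L=\ell\log(d\ell)$. With probability at least $1-\delta$, Lin-MOS satisfies*
$$R(T)\le C\,\Psi\!\left(\frac{dL\log T}{\kappa}\right).$$
*It collects rewards and changes its decision rule at most $CdL\log T$ times.*

The proof uses three lemmas. The first concerns an adaptively chosen sequence of linear constraints. It says that a vector which satisfies a random half of them cannot badly violate many of the others.

**Lemma 1.** *Let $(\mathcal G_j)$ be a filtration. For $j\le N$, let $z_j$ and $V_j$ be $\mathcal G_j$-measurable, with $0\prec V_1\preceq\dots\preceq V_N$ and $\|z_j\|^2_{V_j^{-1}}\le\tau$. Let $\chi_j$ be $\mathcal G_{j+1}$-measurable and uniform on $\{\pm1\}$ given $\mathcal G_j$. With probability at least $1-\epsilon$, the following holds for all $n\le N$ and all $\Delta$. If $\langle z_j,\Delta\rangle\le1$ for every $j\le n$ with $\chi_j=1$, then*
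$$\#\{j\le n:\langle z_j,\Delta\rangle>3\}\le\tau\log_2(16N/\epsilon)\,\|\Delta\|_{V_n}^2 .$$

In the next two lemmas, the design process may use any $\mathcal F_t$-measurable probabilities $p_t$ that vanish when $s_t<16/T$. The actions may be chosen by any rule.

**Lemma 2.** *Let $Z_t$ be a fixed real function of $W_t$. Call round $i$ covered if $\mathbb P(Z_i\le s_i\mid\mathcal F_i)\ge p_i$. Given the history before an epoch, with probability at least $1-2\epsilon$ the following holds at every recorded round $t$ of that epoch. If rounds $1,\dots,t$ are covered, then every $\Delta$ with $\langle x_i,\Delta\rangle\le Z_i$ for all $i\le t$ is light at $t$.*

**Lemma 3.**

*(a) If $\|\Delta\|_\infty\le3T$ and both $\Delta$ and $-\Delta$ are light up to $t$, then $\|\Delta\|_{V_{t+1}}\le\beta$.*

*(b) There are at most $M$ epochs. For $\delta'\in(0,1)$, with probability at least $1-\delta'$ we have $\sum_tp_t\le2mM+2\log(1/\delta')$.*

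*(c) If $r_t\le2\beta\|x_t\|_{V_t^{-1}}$ for all $t$, then $R(T)\le C\sqrt d+C\Psi(\Sigma)$, where*
$$\Sigma=\sum_{t:\,s_t\ge16/T}\min\{s_t,1\}^\alpha .$$

*Proof of Theorem 2.* Apply Lemma 2 with $Z_t=b-W_t$, and also with $Z_t=W_t-b'$ if there is a lower edge. By Definition 1 all rounds are covered. The conclusions therefore hold in all epochs with probability at least $1-4M\epsilon=1-\delta/2$. Work on this event, and consider a fit made in round $t$.

**Case I: two edges.** Let $\vartheta^*=(\theta^*,\frac{b+b'}2)\in\Theta$ and $\Delta=\vartheta^*-\hat\vartheta$. The residuals of $\vartheta^*$ are at most $\frac{b-b'}2$ in absolute value, so the same holds for the minimizer $\hat\vartheta$. That is,
$$\langle x_i,\Delta\rangle\le b-W_i\quad\text{and}\quad\langle x_i,-\Delta\rangle\le W_i-b'\qquad(i\le t).\tag{3}$$
Hence $\Delta$ and $-\Delta$ are light up to $t$.

**Case II: upper edge only.** Let $\vartheta^*=(\theta^*,b)$, which lies in $F_t$. For every $\vartheta\in F_t$ and $i\le t$,
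$$\langle x_i,\vartheta^*-\vartheta\rangle\le\langle x_i,\vartheta^*\rangle-y_i=b-W_i ,$$
so $\vartheta^*-\vartheta$ is light up to $t$. Thus $\vartheta^*$ is an admissible choice in the fit, and the fit returns an admissible $\hat\vartheta$. Both points lie in $F_t$. Consequently $\Delta=\vartheta^*-\hat\vartheta$ and $-\Delta$ are light up to $t$.

Neither $\hat\vartheta$ nor $V_t$ changes between recorded rounds. In both cases, Lemma 3(a) gives $\|\vartheta^*-\hat\vartheta\|_{V_t}\le\beta$ at the start of every round. The last coordinate of $\vartheta^*$ cancels when two actions are compared, so Step 1 yields
$$r_t=\max_{a\in\mathcal A_t}\langle\vartheta^*,x(a)-x_t\rangle\le\langle\hat\vartheta-\vartheta^*,x_t\rangle+\beta\|x_t\|_{V_t^{-1}}\le2\beta\|x_t\|_{V_t^{-1}}.\tag{4}$$

By Lemma 3(b), $\Sigma=\kappa^{-1}\sum_tp_t\le CmM/\kappa$ with probability at least $1-\delta/2$. Since $m\le CdL$, Lemma 3(c) gives the regret bound. At most $mM$ rounds are recorded, which gives the last claim. ∎

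### 4.3 Improved Regret with Known Edges

If both edges are known, one can form the membership set
$$\mathcal C_t=\{\theta:\|\theta\|\le1,\ b'\le y_i-\langle\theta,a_i\rangle\le b\text{ for all }i<t\}$$
and play an action that maximizes $\max_{\theta\in\mathcal C_t}\langle\theta,a\rangle$. We do not claim this rule as new; compare [15]. The design process shows that it is nearly minimax, although it uses none of $T$, $\alpha$ and $\kappa$.

**Theorem 3.** *This rule satisfies*
$$\mathbb E\,R(T)\le C\,\Psi\!\left(\frac{d\log^2(2d)\log T}\kappa\right).$$

*Proof.* For the analysis only, run the design process along the actions played, with $\epsilon=1/8$. Then $m\le Cd\log^2(2d)$. We make one change. If at a recorded round the conclusion of Lemma 2 fails for either edge, we *abort* the epoch: we reset the matrix to its value at the start of that epoch and open a new one.

For $\theta\in\mathcal C_t$, the vector $\Delta=(\theta^*-\theta,0)$ satisfies the inequalities in (3) for all $i<t$. So $\pm\Delta$ are light at all earlier recorded rounds outside the epochs already aborted. Those epochs leave the matrix unchanged, and Lemma 3(a) gives $\|\Delta\|_{V_t}\le\beta$. Since $\theta^*\in\mathcal C_t$, almost surely
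$$r_t\le\max_{\theta\in\mathcal C_t}\langle\theta-\theta^*,a_t\rangle\le\beta\|x_t\|_{V_t^{-1}} .$$

Each epoch is aborted with conditional probability at most $4\epsilon=1/2$. The determinant count in the proof of Lemma 3(b) shows that at most $M$ epochs are not aborted. The expected number of epochs is therefore at most $2M$, and
$$\kappa\,\mathbb E\Sigma=\mathbb E\sum_tp_t=\mathbb E\sum_tG_t\le2mM .$$
Lemma 3(c) and Jensen's inequality finish the proof. ∎

### 4.4 Lin-MOS with Unknown Scattering Dimension

For $iid$ noise, a guess of $(\alpha,\kappa)$ can be tested on the data. Let $\widehat\omega_t(k)$ be the smallest length of a closed interval that contains all but at most $k$ of the residuals $y_i-\langle\theta,a_i\rangle$, $i\le t$, minimized over $\|\theta\|\le1$. Let $\hat\vartheta_t$ consist of a minimizing $\theta$ for $k=0$ and the midpoint of its interval, with $\hat\vartheta_0=0$.

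Let $\mathcal P$ be the set of *profiles* $\eta(s)=2^{-j}\min\{s,1\}^{\alpha'}$. Here $j$ is an integer in $[10,11+\log_2T]$, and $\alpha'\in(0,2]$ is a multiple of $1/\lceil\log_2T\rceil$. For a large absolute constant $C_0$, put
$$K=\lceil C_0d\log(T/\delta)\rceil,\qquad\epsilon=\frac{\delta}{12M|\mathcal P|(2T^2+1)} .$$

For each profile run a separate design process $V_t^\eta$, with its own coins and with
$$p_t=\eta(s_t)\,\mathbf 1\{s_t\ge16/T,\ t\eta(s_t)\ge K\}.$$
A profile *passes* at time $t$ if
$$\widehat\omega_t(0)-\widehat\omega_t\big(4t\eta(s)\big)\le s/2\qquad\text{for all }s\ge16/T\text{ with }t\eta(s)\ge K .$$
In round $t+1$, play an action that maximizes
$$\langle\hat\vartheta_t,x(a)\rangle+\beta\min_{\eta\text{ passes at }t}\|x(a)\|_{(V^\eta_{t+1})^{-1}} .$$
If no profile passes, play arbitrarily.

**Theorem 4.** *Let the noise be $iid$ with both edges and $\alpha\le2$. The algorithm above uses only $d,T,\delta$, and with probability at least $1-\delta$ it satisfies*
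$$R(T)\le C\,\Psi\!\left(\frac{d\log^3(T/\delta)}\kappa\right).$$

For $u\in(0,1/2]$, define the quantiles
$$q^-(u)=\min\{w:\mathbb P(W\le w)\ge u\},\qquad q^+(u)=\max\{w:\mathbb P(W\ge w)\ge u\}.$$
The intervals $Q(u)=[q^-(u),q^+(u)]$ shrink as $u$ grows. Let $\omega(u)$ be the length of $Q(u)$.

**Lemma 4.** *With probability at least $1-\delta/3$, for all $t\le T$ and $u\in[K/t,1/4]$,*
$$\widehat\omega_t(4ut)\le\omega(u)\le\widehat\omega_t(ut/4)+4/T .$$

*Proof of Theorem 4.* We may assume $\kappa\ge1/T$, since otherwise the bound follows from $R(T)\le2T$. Let $\mathcal E=T^{-1}\mathbb Z\cap[-T,T]$. Apply Lemma 2 to every profile, every epoch, and both $Z_t=g-W_t$ and $Z_t=W_t-g$ for every $g\in\mathcal E$. All conclusions hold with probability at least $1-\delta/3$. Work on this event and on that of Lemma 4.

**A nearly correct profile always passes.** Choose $\eta^*\in\mathcal P$ with $2^{-11}\kappa<2^{-j}\le2^{-10}\kappa$ and $\alpha\le\alpha'\le\alpha+1/\lceil\log_2T\rceil$. Let $s\ge16/T$ satisfy $u=\eta^*(s)\ge K/t$. Since $\alpha\le2$, we have $16u\le\kappa\min\{s/8,1\}^\alpha$, and also $16u\le1/4$. Definition 1 gives $\omega(16u)\ge b-b'-s/4$. As $\widehat\omega_t(0)\le b-b'$, Lemma 4 yields
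$$\widehat\omega_t(0)-\widehat\omega_t(4ut)\le s/4+4/T\le s/2 .$$

**Every passing profile gives a valid ellipsoid.** Let $t\ge4K$. By Lemma 4, the interval $Q(K/t)\subseteq[b',b]$ has length at most $\widehat\omega_t(0)+4/T$. If it is shorter than $\widehat\omega_t(0)$, enlarge it inside $[b',b]$ to that length. Then round its endpoints outward to $\mathcal E$. This gives $[g',g]\supseteq Q(K/t)$ with
$$\widehat\omega_t(0)\le g-g'\le\widehat\omega_t(0)+6/T .$$
Put $\Delta=(\theta^*,\frac{g+g'}2)-\hat\vartheta_t$. Then $\|\Delta\|_\infty\le3T$, and (3) holds with $g,g'$ in place of $b,b'$.

Suppose $\eta$ passes at $t$, and let $i\le t$ be a round with $p_i>0$ in its design process. Then $s_i\ge16/T$ and $tp_i\ge K$. Lemma 4 and the test give
$$\omega(p_i)\ge\widehat\omega_t(4tp_i)\ge\widehat\omega_t(0)-s_i/2\ge g-g'-s_i .$$
Since $Q(p_i)\subseteq[g',g]$, it follows that $q^+(p_i)\ge g-s_i$ and $q^-(p_i)\le g'+s_i$. So all rounds up to $t$ are covered, both for $Z_i=g-W_i$ and for $Z_i=W_i-g'$. Lemmas 2 and 3(a) give $\|\Delta\|_{V^\eta_{t+1}}\le\beta$.

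If $t<4K$, no round has been recorded, and the same bound holds for $\Delta=(\theta^*,0)-\hat\vartheta_t$.

**Regret.** The vector $\Delta$ is the same for all passing profiles. The argument of (4) therefore bounds $r_t$ by twice the bonus of $a_t$, which is at most $2\beta\|x_t\|_{(V_t^{\eta^*})^{-1}}$. In the design process of $\eta^*$, every round with $s_t\ge16/T$ satisfies
$$\kappa\min\{s_t,1\}^\alpha\le2^{12}\eta^*(s_t)\le2^{12}(p_t+K/t).$$
By Lemma 3(b), with probability at least $1-\delta/3$,
$$\kappa\Sigma\le C(mM+K\log T)\le Cd\log^3(T/\delta).$$
Lemma 3(c) completes the proof. ∎

## 5 Conclusion

For noise with scattering dimension $\alpha<2$, the minimax regret of linear contextual bandits is $\Psi(d/\kappa)$ up to logarithmic factors, once $T$ is large. Attaining it does not require knowing the noise bounds. For uniform noise on $[-1,1]$, $d\ge3$ and $T\ge d^2$, the minimax expected regret lies between $c\,d^{3/2}\log T$ and $C\,d^{3/2}\log^2d\,\log T$.

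We have not determined whether the factor $\log^2d$, or the additional logarithmic factors in Theorems 2 and 4, are necessary. We also do not know polynomial-time implementations of the one-edge fit or of the test in Section 4.4.

## Appendix A: Omitted Proofs

*Proof of Lemma 1.* For a fixed code $c\in\{-1,0,1\}^N$, define
$$S_j=\sum_{i\le j}c_iz_i,\qquad\hat u_j=\tau^{-1}z_j^\top V_j^{-1}S_{j-1}.$$
Say that $c$ *flags* $j$ if $c_j=0$ and $\hat u_j>2$. This event is $\mathcal G_j$-measurable. The zero code flags nothing.

Let $\Lambda=\lceil\log_2(4N/\epsilon)\rceil$. Call a code with $k\ge1$ nonzero entries *bad* if it flags at least $k\Lambda$ indices and the first $k\Lambda$ of them all have $\chi_j=-1$. This has probability at most $2^{-k\Lambda}$. There are at most $(2N)^k$ codes with $k$ nonzero entries. So some code is bad with probability at most $\sum_{k\ge1}(\epsilon/2)^k\le\epsilon$. Assume no code is bad.

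Let $n$ and $\Delta$ be as in the statement, and put $u_j=\langle z_j,\Delta\rangle$. Build a code recursively: $c_j=\operatorname{sign}(u_j-\hat u_j)$ if $j\le n$ and $|u_j-\hat u_j|>1$, and $c_j=0$ otherwise. Let $k$ be its number of nonzero entries. Since $V_j$ is nondecreasing, the quantity $\Phi_j=\|S_j\|^2_{V_j^{-1}}$, with $\Phi_0=0$, satisfies
$$\Phi_j\le\Phi_{j-1}+\tau(2c_j\hat u_j+c_j^2).$$
Moreover,
$$2\sum_{j\le n}c_ju_j=2\langle S_n,\Delta\rangle\le\tau^{-1}\Phi_n+\tau\|\Delta\|^2_{V_n}.$$
Together these give
$$k\le\sum_{j\le n}\big(2c_j(u_j-\hat u_j)-c_j^2\big)\le\tau\|\Delta\|^2_{V_n}.$$

Every flagged $j\le n$ has $u_j>1$, and hence $\chi_j=-1$. As the code is not bad, there are at most $k\Lambda$ such indices. Every $j\le n$ with $u_j>3$ is either flagged or has $c_j\ne0$. The number of these $j$ is thus at most $k(\Lambda+1)$, and $\Lambda+1\le\log_2(16N/\epsilon)$. ∎

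*Proof of Lemma 2.* Using auxiliary independent randomness, define $H_i\in\{0,1\}$ with $\mathbb P(H_i=1\mid\mathcal F_i)=p_i$. In a covered round, obtain $H_i$ by thinning the event $\{Z_i\le s_i\}$, so that $H_i=1$ implies $Z_i\le s_i$. In any other round, toss a fresh coin. Add the past auxiliary variables to the filtration; this does not change the conditional law of the noise.

Given $\mathcal F_i$, the variables $G_i$ and $H_i$ are independent and have the same law. Call round $i$ *marked* if $G_i\ne H_i$. Given $\mathcal F_i$ and that $i$ is marked, the sign $H_i-G_i$ is uniform.

List the triples $(z_i,V_i,H_i-G_i)$ of the first $N=4m$ marked rounds of the epoch. If there are fewer, pad the list with zero vectors, the last matrix of the epoch before division, and independent signs. The matrices are nondecreasing within an epoch. So Lemma 1 applies, with $\mathcal G_j$ the history up to learning that the $j$-th marked round is marked.

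Each negative sign of a marked round corresponds to a recorded round. If the epoch has more than $4m$ marked rounds, then fewer than $m$ of the first $4m$ signs are negative. By Hoeffding's inequality this has probability at most $e^{-m/2}\le\epsilon$. Exclude this event and the failure event of Lemma 1.

Let $t$ and $\Delta$ be as in the statement, and put $u_i=\langle z_i,\Delta\rangle$. If $i\le t$ and $H_i=1$, then $u_i\le Z_i/s_i\le1$. In particular, every $i\in I_t$ with $u_i>1$ is marked. For $\gamma\ge1$, Lemma 1 applied to $\Delta/\gamma$ gives
$$\#\{i\in I_t:u_i>3\gamma\}\le B/\gamma^2,\qquad B=\tau\log_2(64m/\epsilon)\,\|\Delta\|^2_{V_t^+}.$$
Let $u_{(l)}$ be the $l$-th largest of the $u_i$, $i\in I_t$. If $u_{(l)}>3$, letting $\gamma\uparrow u_{(l)}/3$ gives $u_{(l)}^2\le9B/l$. Since $|I_t|\le m$,
$$\sum_{i\in I_t}(u_i)_+^2\le9m+9B\log(em)\le9m+\tfrac14\|\Delta\|^2_{V_t^+},$$
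where the last step uses (2). ∎

*Proof of Lemma 3.* (a) Let $V^0$ be the starting matrix of an epoch, and suppose $\|\Delta\|^2_{V^0}\le18m$. This holds for the first epoch, where $\|\Delta\|^2_{V_1}\le9D$. At a recorded round $i\le t$ of the epoch, add the inequalities of Definition 2 for $\Delta$ and $-\Delta$ to get
$$\|\Delta\|^2_{V_i^+}\le\|\Delta\|^2_{V^0}+18m+\tfrac12\|\Delta\|^2_{V_i^+}.$$
Hence $\|\Delta\|^2_{V_i^+}\le72m\le\beta^2$. The division by $4$ restores the bound $18m$ for the next epoch.

(b) Each recorded round multiplies the determinant by $1+\tau\ge2^\tau$. A completed epoch therefore multiplies it by at least $2^{m\tau}4^{-D}=4^D$. Recorded rounds have $\|z_t\|^2\le2(T/16)^2$, so $V_t\preceq T^3I$ always. If $n$ epochs are completed, then $4^nT^{-2}\le T^3$. The number of epochs is thus at most $2.5\log_2T+1\le M$.

In particular, $\sum_tG_t\le mM$. Since $\mathbb E[e^{-G_t}\mid\mathcal F_t]\le e^{-p_t/2}$, we have $\mathbb E\exp\sum_t(p_t/2-G_t)\le1$. Markov's inequality gives the claim.

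(c) We have $\beta\sqrt\tau=18\sqrt D$ and $r_t\le2$. So
$$r_t\le2\min\big\{1,\,18\sqrt D\min\{s_t,1\}\big\}.$$
The rounds with $s_t<16/T$ contribute at most $C\sqrt d$. For the other rounds, use $\min\{1,v\}\le v^\alpha$ if $\alpha\le1$, and Hölder's inequality if $\alpha\ge1$. ∎

*Proof of Lemma 4.* Fix integers $t\le T$ and $n\in[K,t/2]$.

The number of $i\le t$ with $W_i\notin Q(n/t)$ is binomial with mean at most $2n$. It exceeds $3n$ with probability at most $e^{-n/6}$. Otherwise, taking $\theta=\theta^*$ shows that
$$\widehat\omega_t(3n)\le\omega(n/t).\tag{5}$$

Next, fix $\theta$ in a $1/T$-net of the unit ball of size at most $(3T)^d$. Fix also an interval of length less than $\omega(n/t)$ with endpoints in $T^{-1}\mathbb Z\cap[-T-3,T+3]$. Every translate of this interval misses $(-\infty,q^-(n/t)]$ or $[q^+(n/t),\infty)$. So each residual $y_i-\langle\theta,a_i\rangle$ falls outside the interval with conditional probability at least $n/t$. By comparison with a binomial variable, the probability that at most $n/2$ residuals fall outside is at most $e^{-n/8}$.

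For $C_0$ large, a union bound over $t$, $n$, the net and the intervals excludes all these events with probability at least $1-\delta/3$. A pair attaining $\widehat\omega_t(n/2)$ can be rounded to the net and the grid, keeping the residuals it contains, by lengthening its interval by at most $4/T$. Hence
$$\omega(n/t)\le\widehat\omega_t(n/2)+4/T.\tag{6}$$

Both $\omega$ and $\widehat\omega_t$ are nonincreasing. The lemma follows from (5) with $n=\lceil ut\rceil$ and (6) with $n=\lfloor ut\rfloor$. ∎

*Proof of Theorem 1.* Constants in this proof may depend on $\alpha$. The location family (1) is not regular, so the van Trees inequality does not apply directly. We isolate the few observations that lie very near an edge and project their directions away.

**Step 1: a hint about the noise.** Let $\phi(u)=\cos^2(\pi u/2)\mathbf 1\{|u|\le1\}$. This is a $C^1$ density with Fisher information $\pi^2$. To each noise variable attach
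$$J=\operatorname{artanh}(W/\sigma)+U,$$
with $U\sim\phi$ independent. The pair $(W,J)$ has density
$$\psi(w,u)=f(w)\,\phi\big(u-\operatorname{artanh}(w/\sigma)\big).$$
For fixed $u$, this is a $C^1$ function of $w\in\mathbb R$ with compact support in $(-\sigma,\sigma)$. Hence $\zeta=\partial_w\log\psi(W,J)$ satisfies $\mathbb E[\zeta\mid J]=0$.

Put $Z=\sigma-|W|$ and $S=\sigma e^{-2|J|}$. Direct computation gives
$$e^{-2}S\le Z\le2e^2S,\qquad|\zeta|\le\frac{2+|\phi'(U)/\phi(U)|}{Z},\qquad\mathbb P(Z\le z)\le C(z/\sigma)^\alpha .$$
Also $\mathbb E[Z^{-2};Z>v]\le\int_v^\infty2z^{-3}\,\mathbb P(Z\le z)\,dz$. Since $\alpha<2$, there is a constant $C_1$ such that, for all $h>0$,
$$\mathbb P(S\le h)\le C_1(h/\sigma)^\alpha,\qquad\mathbb E[\zeta^2;S>h]\le C_1(h/\sigma)^\alpha h^{-2}.\tag{7}$$

**Step 2: the instance.** Let $k=d-1\ge2$ and $\rho_l=2^{-l}/(4\sqrt k)$ for $l\ge0$. Draw independent vectors $\xi_l\in\mathbb R^k$, where the coordinates of $\xi_l/\rho_l$ are $iid$ with density $\phi$. Set
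$$\mu_l=\sum_{j<l}\xi_j,\qquad\mu=\sum_{j\ge0}\xi_j,\qquad\theta^*=(\mu,\tfrac12).$$
Then $\|\mu\|,\|\mu_l\|\le\frac12$ and $\|\mu-\mu_l\|\le2\rho_l\sqrt k$.

Let $h_t=\sigma\big(k/(4C_1t)\big)^{1/\alpha}$, and let $l(t)$ be the least $l$ with $\rho_l\le h_t$. The sequence $l(t)$ is nondecreasing. Offer
$$\mathcal A_t=\big\{(v/2,\,-\langle v,\mu_{l(t)}\rangle):v\in\mathbb R^k,\ \|v\|=1\big\}.$$

Fix $t$, and write $\rho=\rho_{l(t)}$, $\xi=\xi_{l(t)}$ and $\nu=\mu-\mu_{l(t)}$. Let $v_i$ be the unit vector chosen in round $i$. Then $r_t=\frac12(\|\nu\|-\langle v_t,\nu\rangle)$. For any orthogonal projection $P$ with $Pv_t=0$,
$$\|P\nu\|^2\le\|\nu\|^2-\langle v_t,\nu\rangle^2\le4\|\nu\|\,r_t .$$
Therefore
$$\frac{\|P\nu\|^2}{8\rho\sqrt k}\le r_t\le2\rho\sqrt k .\tag{8}$$

**Step 3: integration by parts.** Condition on the learner's random seed and on all $\xi_j$ with $j\ne l(t)$. The sets $\mathcal A_1,\dots,\mathcal A_t$ are now fixed, and each $v_i$ is a function of $y_1,\dots,y_{i-1}$. Let $\pi_0$ be the density of $\xi$. The joint density of $\xi$ and the data $(y_i,J_i)_{i<t}$ is
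$$\varrho=\pi_0(\xi)\prod_{i<t}\psi\big(y_i-\tfrac12\langle v_i,\mu-\mu_{l(i)}\rangle,\,J_i\big).$$
Here $\mu-\xi$ and all $\mu_{l(i)}$ are fixed. For fixed data, $\varrho$ is nonnegative, $C^1$ and compactly supported in $\xi$. Its gradient vanishes wherever $\varrho=0$, and elsewhere
$$\nabla_\xi\log\varrho=\nabla\log\pi_0(\xi)-\tfrac12\sum_{i<t}\zeta_iv_i .$$

Let $P$ project onto the orthogonal complement of $v_t$ and of all $v_i$ with $i<t$ and $S_i\le h_t$. It depends only on the data. By (7),
$$\mathbb E\operatorname{tr}P\ge k-1-k/4\ge k/4 .$$
By the choice of $P$, we have $P\,\nabla_\xi\log\varrho=P\,\Gamma$, where
$$\Gamma=\nabla\log\pi_0(\xi)-\tfrac12\sum_{i<t}\zeta_i\mathbf 1\{S_i>h_t\}\,v_i .$$
The vector field $\xi\mapsto P\nu$ has divergence $\operatorname{tr}P$. Integrating by parts in $\xi$, and then integrating over the data, gives
$$\mathbb E\operatorname{tr}P=-\mathbb E\langle P\nu,\Gamma\rangle .$$

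Each $\zeta_i\mathbf 1\{S_i>h_t\}$ is centered, and is independent of $\xi$ and of the earlier rounds. The terms of $\Gamma$ are therefore orthogonal in $L^2$. By (7) and $\rho\le h_t$,
$$\mathbb E\|\Gamma\|^2\le\frac{\pi^2k}{\rho^2}+\frac k{16h_t^2}\le\frac{10k}{\rho^2}.$$
Cauchy–Schwarz now gives $\mathbb E\|P\nu\|^2\ge k\rho^2/160$. By (8), $\mathbb E\,r_t\ge\rho\sqrt k/1280$.

**Step 4: summation.** Let $\bar R=\sum_{t\le T}2\rho_{l(t)}\sqrt k$. Then $0\le R(T)\le\bar R$ always, and $\mathbb E\,R(T)\ge\bar R/2560$. Fix a realization of $(\xi_l)$ for which the conditional expectation is at least this large. This fixes $\theta^*$ and all action sets, and
$$\mathbb P\big(R(T)\ge\bar R/5120\big)\ge1/5120 .$$
Finally, $\rho_{l(t)}\ge\min\{\rho_0,h_t/2\}$, so $\rho_{l(t)}\sqrt k\ge c\min\{1,(t_0/t)^{1/\alpha}\}$. ∎
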